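\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\allowdisplaybreaks

\title{Efficient Principal Regression for High Dimensional Covariance Matrices with an Unknown Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
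In principal regression, the variance of one projection of the data is log-linear in subject-level covariates. Zhao, Caffo and Luo showed that, when the projection and the coefficients are given, a shrinkage estimator is asymptotically optimal among linear combinations of the identity and the sample covariance matrix. This paper constructs a well-conditioned estimator that uses neither parameter and is asymptotically optimal, for the same risk, among all estimators. With dimension $p$ and $N$ observations in total, its risk is $1+O(p/N)$ times the Cram\'er--Rao bound for a known projection. The covariance matrices are assumed to be well-conditioned and to have the projection as an eigenvector. No other common eigenvector and no eigengap is needed, and one observation per subject is enough. In balanced designs with a covariate effect, the gain over every linear combination is of the order of the number of subjects. Two lower bounds accompany this result. Away from saturated designs, the Cram\'er--Rao bound is attainable if and only if $p/N\to0$. With $d$ continuous covariates and $p\ge(1+\epsilon)N$, the minimax risk is of exact order $N^{-1}(\log N/\log\log N)^d$.
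\end{abstract}

\noindent{\small\textbf{Keywords:} Covariance regression; Efficiency; Minimax risk; Shrinkage estimator; U-statistic}

\section{Introduction}

This paper concerns regression in which each response is a large covariance matrix. Subject $i=1,\dots,n$ supplies observations $\by_{i1},\dots,\by_{iT_i}\in\R^p$ with distribution $\mathcal N(0,\Sigma_i)$, and a fixed covariate vector $\bx_i\in\R^q$ whose first entry is one. All $N=\sum_iT_i$ observations are independent. Write $T_{\min}$ and $T_{\max}$ for the extreme values of $T_i$, and $\bS_i=\sum_t\by_{it}\by_{it}^\top/T_i$. The model of \citet{cap} states that, for a unit vector $\bg\in\R^p$ and some $\bb\in\R^q$,
\begin{equation}\label{eq:model}
\bg^\top\Sigma_i\bg=\lambda_i:=\exp(\bx_i^\top\bb),\qquad i=1,\dots,n.
\end{equation}
In functional neuroimaging, for instance, $\bg$ describes a brain network, and $\lambda_i$ measures its connectivity as a function of age or genotype. Following \citet{zcl}, an estimator $\tilde\Sigma=(\tilde\Sigma_1,\dots,\tilde\Sigma_n)$ is judged by the risk
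\begin{equation}\label{eq:risk}
R(\tilde\Sigma)=\frac1n\sum_{i=1}^n\E\left(\bg^\top\tilde\Sigma_i\bg-\lambda_i\right)^2 .
\end{equation}

\citet{zcl} adapted the shrinkage of \citet{lw} to this problem. Their main result (Theorem 4 in the arXiv version, whose numbering is used here) takes $(\bg,\bb)$ as given, fixes $n$, and lets $T_{\min}\to\infty$ with $p=O(T_{\max})$ and a common eigenbasis. It says that no estimator $\rho_1\bI+\rho_2\bS_i$ has a smaller limiting risk than theirs, and that any such estimator with the same limiting risk is asymptotically equal to theirs. The comparison is by differences of risks. Since $\bS_i$ itself has risk tending to zero, the theorem does not determine how small the risk can be, or what it costs not to know $\bg$.

Later work carried the optimality among linear combinations over to longitudinal data \citep{long}, and developed Bayesian \citep{park}, many-predictor \citep{he} and multilevel \citep{green} versions of the model. \citet{raninen} studied linear pooling of sample covariance matrices under the Frobenius loss. We know of no determination of the minimax value of \eqref{eq:risk}.

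The closest techniques come from functional estimation in one population. \citet{kol} obtained efficient estimators of linear forms of $f(\Sigma)$, for smooth $f$, well-conditioned $\Sigma$ and $p\le N^\alpha$ with $\alpha<1$. Removing bias by summing over distinct observations underlies higher-order influence functions \citep{robins,liu}, the moment estimators of \citet{kv17,kv18}, and the debiasing of \citet{chang}. That device is borrowed here. In the present problem each observation may have its own covariance matrix, these matrices need not commute, and the benchmark is the information bound of a different experiment, in which $\bg$ is revealed.

There are three contributions.
\begin{enumerate}[(1)]
\item A well-conditioned estimator that uses neither $\bg$ nor $\bb$ attains the known-$\bg$ Cram\'er--Rao bound up to a factor $1+O(p/N)$. Both the optimality and the uniqueness statements of \citet{zcl} receive finite-sample counterparts over all estimators (Theorem~\ref{thm:main}).
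\item Away from saturated designs, $p/N\to0$ is necessary for this efficiency. When $p/N$ has a small positive limit, the efficiency lost is of the order of that limit (Theorem~\ref{thm:nec}).
\item For $p\ge(1+\epsilon)N$ and continuous covariates, the minimax rate is determined. It is slower than $1/N$ (Theorem~\ref{thm:high}).
\end{enumerate}

Section~\ref{sec:method} constructs the estimators, Section~\ref{sec:asymp} states their properties, and Section~\ref{sec:disc} discusses what remains open. All proofs are in the supplementary materials.

\section{Method}\label{sec:method}

Let $\|\cdot\|$ be the Euclidean or operator norm and $\bQ=\sum_iT_i\bx_i\bx_i^\top/N$. The construction uses constants $C_1$ and $C_2>1$ such that, for all $i$,
\begin{gather}
\|\bx_i\|\le C_1,\qquad \bQ\succeq C_1^{-1}\bI,\label{eq:design}\\
C_2^{-1}\bI\preceq\Sigma_i\preceq C_2\bI.\label{eq:spec}
\end{gather}
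Then $\bb$ lies in $\mathcal B=\{\bb:\max_i|\bx_i^\top\bb|\le\log C_2\}$. Unless stated otherwise, constants are positive and depend only on $(q,C_1,C_2)$. The values of $c$ and $C$ may change between lines.

The first result shows that linear shrinkage is limited by the number of observations per subject.

\begin{proposition}\label{prop:lin}
Assume \eqref{eq:model} and $n\ge3$. Let $\phi^2=n^{-1}\sum_i(\lambda_i-\bar\lambda)^2$, where $\bar\lambda$ is the mean of the $\lambda_i$, and let $\psi_i^2=2\lambda_i^2/T_i$ and $\psi^2=n^{-1}\sum_i\psi_i^2$. If $\tilde\Sigma_i=\rho_1\bI+\rho_2\bS_i$, where $(\rho_1,\rho_2)$ may depend on the data and on all true parameters, then
\[
R(\tilde\Sigma)\ge\frac{n-2}{15n}\cdot\frac{\phi^2\min_i\psi_i^2}{\phi^2+\psi^2}.
\]
\end{proposition}

If $\bg$ were known, the projected data would have Fisher information $N\bQ/2$ for $\bb$. The efficient first-order error for $\lambda_i$ and the Cram\'er--Rao bound for \eqref{eq:risk} would be
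\begin{equation}\label{eq:V}
e_i=\lambda_i\bx_i^\top\bQ^{-1}\sum_{j=1}^n\frac{T_j}N\bx_j\left(\frac{\bg^\top\bS_j\bg}{\lambda_j}-1\right),\qquad
V(\bb)=\frac1n\sum_{i=1}^n\E e_i^2=\frac2{nN}\sum_{i=1}^n\lambda_i^2\bx_i^\top\bQ^{-1}\bx_i.
\end{equation}
Note that $c/N\le V\le C/N$ on $\mathcal B$. The aim is to reach $V$ without estimating $\bg$.

If $\bg$ is an eigenvector of each $\Sigma_i$, then $\bg^\top P(\Sigma_1,\dots,\Sigma_n)\bg=P(\lambda_1,\dots,\lambda_n)$ for every noncommutative polynomial $P$. We therefore expand an efficient scalar estimator in polynomials and substitute matrices. The expansion must also converge on the complement of $\bg$, where the model says nothing. The next lemma provides this. Put
\[
\mathcal Z=\Big\{\sum_i\frac{T_i}N\bx_iu_i:\ u\in[C_2^{-1},C_2]^n\Big\},\qquad
\mathbf m(b)=\sum_i\frac{T_i}N\bx_i\exp(\bx_i^\top b),\qquad w_k=\binom{k+q-1}k .
\]

\begin{lemma}\label{lem:rep}
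Assume \eqref{eq:design}. There are constants $\delta>0$ and $\varrho\in[1/2,1)$, an open set $\Omega\subset\CC^q$ containing $\mathcal Z$, a holomorphic map $b:\Omega\to\CC^q$, a complex measure $\nu$ on a compact set $\Xi\subset\Omega$, and continuous maps $\alpha:\Xi\to\CC$ and $\omega:\Xi\to\CC^q$, all determined by the design and $(C_1,C_2)$, with the following properties.
\begin{enumerate}[(i)]
\item $\|b\|$, $|\alpha|$, $\|\omega\|$ and $|\nu|(\Xi)$ are at most $C$. Also, $\re\exp(\bx_i^\top b)\ge2\delta$ on $\Omega$, and $b(\mathbf m(\bb))=\bb$ for $\bb\in\mathcal B$.
\item For matrices $A=(A_1,\dots,A_n)$, let $L(\xi;A)=\alpha(\xi)\bI+\sum_j(T_j/N)\{\omega(\xi)^\top\bx_j\}A_j$. In any dimension, \eqref{eq:spec} implies $\|L(\xi;\Sigma)\|\le\varrho$ for all $\xi\in\Xi$.
\item If $F$ is holomorphic on $\Omega$, then, uniformly for $m$ in a neighborhood of $\mathcal Z$,
\[
F(m)=\sum_{k\ge0}w_k\int_\Xi F(\xi)\{\alpha(\xi)+\omega(\xi)^\top m\}^k\,\nu(d\xi).
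\]
\end{enumerate}
\end{lemma}

The map $b$ solves the moment equations for $\bb$. One step of Fisher scoring will make the solution efficient, and working with a square root will give positive definiteness. Let $f_i(b)=\{\exp(\bx_i^\top b)-\delta\}^{1/2}$, with the principal branch. Let $K=O(\log N)$ be the least nonnegative integer with $\sum_{k>K}(k+1)w_k\varrho^k\le1/N$. Define
\begin{align}
\Gamma_i(b;A)&=f_i(b)\bI+\sum_{j=1}^n\frac{T_j}N\{\nabla f_i(b)^\top\bQ^{-1}\bx_j\}\{\exp(-\bx_j^\top b)A_j-\bI\},\label{eq:Gamma}\\
\Theta_i(A)&=\sum_{k=0}^Kw_k\int_\Xi\Gamma_i(b(\xi);A)\,L(\xi;A)^k\,\nu(d\xi).\label{eq:Theta}
\end{align}
By Lemma~\ref{lem:rep}, there is a constant $\Delta$ such that $\|\Theta_i(\Sigma)\|^2\le\Delta-2\delta$ under \eqref{eq:spec}.

A polynomial $P$ in $\bS=(\bS_1,\dots,\bS_n)$ can be expanded formally in the $N$ noncommuting variables $\by_{it}\by_{it}^\top$. Let $\mathcal U[P]$ be what remains after deleting each monomial in which a variable occurs more than once. Algorithm~\ref{alg} defines the proposed estimator. There $*$ is the conjugate transpose and $\re$ acts entrywise.

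\begin{algorithm}[ht]
\caption{The estimator $\hat\Sigma$.}\label{alg}
\begin{algorithmic}[1]
\State From the design and $(C_1,C_2)$, form the polynomials $\Theta_i$ in \eqref{eq:Theta}.
\State For each $i$, compute the symmetric matrix $\Sigma_i^\circ=\delta\bI+\re\,\mathcal U[\Theta_i(\bS)\Theta_i(\bS)^*]$.
\State Return $\hat\Sigma_i$, obtained by truncating the eigenvalues of $\Sigma_i^\circ$ to $[\delta/2,\Delta]$.
\end{algorithmic}
\end{algorithm}

For $p>N$, an elementary estimator will be used instead. Write $\bx_i=(1,\tilde\bx_i^\top)^\top$ and $d=q-1$. For $N\ge16$, let $\ell_N=\lceil\log N/\log\log N\rceil$, and let $(H_{ij})$ be the ordinary least squares hat matrix for polynomials in $\tilde\bx_i$ of degree at most $\ell_N$. Set
\begin{equation}\label{eq:poly}
\check\Sigma_i=\sum_{j=1}^nH_{ij}\bS_j .
\end{equation}

\section{Asymptotic Properties}\label{sec:asymp}

The limits in this section follow from finite-sample bounds. Each result uses some of the following assumptions.
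\begin{description}
\item[Assumption B1] The design satisfies \eqref{eq:design}.
\item[Assumption B2] The covariance matrices satisfy \eqref{eq:spec}.
\item[Assumption B3] $\Sigma_i\bg=\exp(\bx_i^\top\bb)\bg$ for every $i$.
\item[Assumption B4] $d\ge1$ and $T_{\max}\le C_3T_{\min}$. Some cube in $\R^d$ of side $1/C_3$, when cut into $k_N^d$ equal subcubes with $k_N=\lceil\log^2N\rceil$, has at least $n/(C_3k_N^d)$ of the $\tilde\bx_i$ in each subcube.
\end{description}
Assumption B3 keeps one vector of the common eigenbasis in Assumption A5 of \citet{zcl}. Eigenvalues may coincide, and $\bg$ need not be identifiable. Their conditions $p=O(T_{\max})$ and $T_{\min}\to\infty$ are dropped. Assumption B2 is stronger than their averaged moment condition A3, and is the conditioning assumption of \citet{kol}. Assumption B4 describes continuous covariates and enters only Theorem~\ref{thm:high}(ii). By Chernoff's bound, its second part holds with probability tending to one if the $\tilde\bx_i$ are independent draws from a density bounded below on a cube and $n\ge(\log N)^{2d+1}$.

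Let $\mathcal P$ be the set of all $(\Sigma_1,\dots,\Sigma_n,\bg,\bb)$ satisfying B2 and B3. The main result is the following.

\begin{theorem}\label{thm:main}
There are constants $c_0$ and $C$ such that the following hold under B1 whenever $p\le c_0N$, for any $n$ and any $T_i\ge1$.
\begin{enumerate}[(i)]
\item The eigenvalues of $\hat\Sigma_i$ lie in $[\delta/2,\Delta]$. At every point of $\mathcal P$,
\begin{equation}\label{eq:main1}
\max_i\E\left(\bg^\top\hat\Sigma_i\bg-\lambda_i-e_i\right)^2\le\frac{Cp}{N^2},\qquad
\left|R(\hat\Sigma)-V(\bb)\right|\le\frac{Cp}{N^2}.
\end{equation}
\item Fix $\bg$ and the restrictions of the $\Sigma_i$ to its orthogonal complement, subject to B2, and let $\bb$ vary. Let $\pi$ be a $C^1$ density with compact support in the interior of $\mathcal B$ and $I_\pi=\int\|\nabla\pi\|^2/\pi<\infty$. Every estimator $\tilde\Sigma$, even one that uses $\bg$ and these restrictions, satisfies
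\begin{equation}\label{eq:main2}
\int\{R(\tilde\Sigma)-R(\hat\Sigma)\}\,\pi\,d\bb\ \ge\ \frac1{4n}\sum_{i=1}^n\int\E\{\bg^\top(\tilde\Sigma_i-\hat\Sigma_i)\bg\}^2\,\pi\,d\bb-\frac{C(p+I_\pi)}{N^2}.
\end{equation}
\end{enumerate}
\end{theorem}

Suppose $p/N\to0$, as in Assumption A2 of \citet{zcl}, and $I_\pi=o(N)$. The last term in \eqref{eq:main2} is then negligible relative to the risk itself. So no estimator improves on $\hat\Sigma$ on average over $\bb$, and any estimator that matches it agrees with it in the direction $\bg$ up to $o(N^{-1/2})$. Some averaging over $\bb$ is unavoidable, since a constant estimator has zero risk at one point.

Linear combinations can be compared pointwise, even when their coefficients use the true $\bb$. If $n\ge3$, $T_{\max}\asymp T_{\min}$ and $\phi^2\gtrsim1/T_{\min}$, then Proposition~\ref{prop:lin} and \eqref{eq:main1} give
\[
R(\hat\Sigma)=O(1/n)\cdot\inf_{\rho_1,\rho_2}R(\rho_1\bI+\rho_2\bS).
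\]
Moreover, if several pairs $(\bg,\bb)$ satisfy B3, the single estimator $\hat\Sigma$ is efficient for each of them.

The next theorem shows that the condition on the dimension cannot be removed. Define
\[
\mathcal M=\inf_{\tilde\Sigma}\sup_{\mathcal P}\frac{R(\tilde\Sigma)}{V(\bb)},\qquad
\chi^2=\max_{\|b\|=1}\ \min_{b'\in\R^q}\frac1n\sum_{i=1}^n\{(\bx_i^\top b)^2-\bx_i^\top b'\}^2,
\]
where the infimum is over all measurable functions of the data.

\begin{theorem}\label{thm:nec}
Assume B1. Then $\mathcal M\ge1-C/N$ for all $p$, and $\mathcal M\le1+Cp/N$ for $p\le c_0N$. If $p\ge\tau N$ with $\tau\in(0,1]$, then
\begin{equation}\label{eq:nec}
\mathcal M\ge1+c\tau\chi^2-C_\tau N^{-1/6},
\end{equation}
where $C_\tau$ also depends on $\tau$. Hence, if $N\to\infty$ and $\liminf\chi>0$, then $\mathcal M\to1$ if and only if $p/N\to0$.
\end{theorem}

The condition on $\chi$ is needed. If $\chi=0$, the span of the covariates is closed under products, so the $\bx_i$ take exactly $q$ values. Pooling the observations within these $q$ groups then has risk $V$ in every dimension.

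Once $p$ exceeds $N$ by a constant factor, the rate itself changes.

\begin{theorem}\label{thm:high}
\begin{enumerate}[(i)]
\item Assume only \eqref{eq:model}, $\bb\in\mathcal B$ and $N\ge16$. For every $p$,
\[
R(\check\Sigma)\le C\,\frac{\min(n,\ell_N^d)}{nT_{\min}}.
\]
\item Assume B1, B4 and $p\ge(1+\epsilon)N$ with $\epsilon>0$. For $N\ge N_0$,
\[
\frac cN\left(\frac{\log N}{\log\log N}\right)^d\le\inf_{\tilde\Sigma}\sup_{\mathcal P}R(\tilde\Sigma)\le\frac CN\left(\frac{\log N}{\log\log N}\right)^d,
\]
where $c$, $C$ and $N_0$ may also depend on $(C_3,\epsilon)$.
\end{enumerate}
\end{theorem}

Part (i) needs neither B2 nor B3. In particular, $\check\Sigma$ has vanishing risk throughout the fixed-$n$ regime of \citet{zcl}, and it gains an unbounded factor over the bound in Proposition~\ref{prop:lin} when $n/\ell_N^d\to\infty$, the $T_i$ are comparable and $\phi^2\gtrsim1/T_{\min}$. The lower bounds in \eqref{eq:nec} and part (ii) use only the matrices $\Sigma_i=\bI+(\lambda_i-1)\bg\bg^\top$. They therefore remain valid when all eigenvectors are common.

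\section{Discussion}\label{sec:disc}

This paper finds three regimes for the risk \eqref{eq:risk} with continuous covariates. Not knowing the projection costs nothing to first order when $p=o(N)$. It costs a constant factor when $p/N$ is a small constant, and a factor of order $(\log N/\log\log N)^d$ when $p\ge(1+\epsilon)N$. The minimax rate for $c_0N<p\le(1+o(1))N$ is not determined here, and neither is the possibility of efficiency without B3.

The results concern the variances along projections that satisfy the model. They do not assert that $\hat\Sigma_i$ is close to $\Sigma_i$ in other directions. Nor do they estimate $\bg$, which is not identifiable on $\mathcal P$.

Algorithm~\ref{alg} is a theoretical construction. It requires $(C_1,C_2)$, and direct evaluation involves $N^{O(\log N)}$ monomials. The estimator \eqref{eq:poly} needs one least squares fit, but it loses a logarithmic factor and need not be positive definite. A practical estimator with the guarantees of Theorem~\ref{thm:main} would be of interest.

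\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\bigskip
\begin{center}\Large\textbf{Supplementary Materials}\end{center}

\section{Theory and Proof}

When convenient, the observations are listed as $\by_a$, $a=1,\dots,N$. Subject-level quantities are then repeated, giving $\bx_a$, $\Sigma_a$, $\lambda_a$ and so on. Put $z_a=\bg^\top\by_a$ and $D_a=\by_a\by_a^\top-\Sigma_a$. For a random scalar or matrix $W$, write $\|W\|_{L^s}=(\E\|W\|^s)^{1/s}$.

\subsection{Proof of Proposition~\ref{prop:lin}}

\begin{proof}
Assume $\phi>0$, and let $s_i=\bg^\top\bS_i\bg$. The $s_i$ are independent with means $\lambda_i$ and variances $\psi_i^2$. Let $P$ project $\R^n$ onto the orthogonal complement of $\mathbf 1$ and $\lambda$. Put $A=\|P(s-\lambda)\|^2$ and $B=\|s-\bar s\mathbf 1\|^2$. The squared sine of the angle between the centered versions of $s$ and $\lambda$ is $A/B$. Thus
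\[
\min_{\rho_1,\rho_2}n^{-1}\|\rho_1\mathbf 1+\rho_2s-\lambda\|^2=\phi^2A/B.
\]
We have $\E A\ge(n-2)\min_i\psi_i^2$ and $\E B\le n(\phi^2+\psi^2)$. Each coordinate of $P(s-\lambda)$ is a linear combination of independent centered $\chi_1^2$ variables, so its kurtosis is at most $15$. Minkowski's inequality gives $\E A^2\le15(\E A)^2$. By H\"older's inequality, $(\E A)^3\le\E(A/B)\,\E B\,\E A^2$. Hence $\E(A/B)\ge\E A/(15\,\E B)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rep}}

We use the Cauchy--Fantappi\`e--Leray formula \citep[Chapter IV]{range}. Let $\mathcal D=\{r<0\}\subset\CC^q$ be a bounded convex domain with a $C^2$ defining function $r$, and let $v=(\partial r/\partial\xi_j)_{j\le q}$. If $F$ is holomorphic near $\overline{\mathcal D}$ and $m\in\mathcal D$, then
\begin{equation}\label{eq:leray}
F(m)=\int_{\partial\mathcal D}\frac{F(\xi)\,\mu(d\xi)}{\{v(\xi)^\top(\xi-m)\}^q},\qquad \mu=(2\pi\mathrm i)^{-q}\,\partial r\wedge(\bar\partial\partial r)^{q-1}.
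\end{equation}

\begin{proof}
\emph{Step 1: the inverse of $\mathbf m$.} Let $\xi\in\mathcal Z$ correspond to $u$, and consider the strictly convex function
\[
\Phi(b)=\sum_i(T_i/N)\{\exp(\bx_i^\top b)-u_i\bx_i^\top b\},\qquad b\in\R^q.
\]
We have $e^t-u_it\ge|t|/C_2-C$ and $\sum_i(T_i/N)|\bx_i^\top b|\ge\|b\|/C_1^2$. As $\Phi(0)=1$, there is a minimizer $b_0$, and $\|b_0\|\le R_0$ for a constant $R_0$. It is the only real solution of $\mathbf m(b_0)=\xi$.

On the convex set $G=\{b\in\CC^q:\|\re b\|<R_0+1,\ \|\operatorname{Im}b\|<1/C_1\}$,
\[
\re\exp(\bx_i^\top b)\ge e^{-C_1(R_0+1)}\cos1=:2\delta .
\]
So the Jacobian satisfies $\re\{h^*\mathbf m'(b)h\}\ge(2\delta/C_1)\|h\|^2$ for $h\in\CC^q$. Integrating along segments gives $\|\mathbf m(b)-\mathbf m(b')\|\ge(2\delta/C_1)\|b-b'\|$ on $G$. Thus $\mathbf m$ is biholomorphic from $G$ onto an open set. The sphere of radius $1/(2C_1)$ about $b_0$ is mapped to distance at least $5\varepsilon:=\delta/C_1^2$ from $\xi$. Hence $\mathbf m(G)$ contains the open ball of radius $5\varepsilon$ about $\xi$. Take $\Omega=\{\operatorname{dist}(\cdot,\mathcal Z)<5\varepsilon\}$, and let $b$ be the inverse of $\mathbf m$ on $\Omega$. The claims about $b$ follow.

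\emph{Step 2: the contour.} Convolve $\operatorname{dist}(\cdot,\mathcal Z)-3\varepsilon$ with a fixed smooth probability density supported in the ball of radius $\varepsilon$ in $\CC^q$. The result $r$ is smooth and convex, and its first two derivatives are bounded by $C$. Also, $r\le-2\varepsilon$ on $\mathcal Z$, and $\{r\le0\}$ is a compact subset of $\Omega$. Let $\mathcal D=\{r<0\}$ and $\Xi=\partial\mathcal D$. By convexity,
\begin{equation}\label{eq:accr}
2\re\{v(\xi)^\top(\xi-m)\}\ge r(\xi)-r(m)\ge2\varepsilon,\qquad\xi\in\Xi,\ m\in\mathcal Z.
\end{equation}
In particular $v\neq0$ on $\Xi$, so \eqref{eq:leray} applies. The convex set $\mathcal D$ lies in a ball of radius $C$, so its surface area is at most $C$. Therefore $|\mu|(\Xi)\le C$.

\emph{Step 3: the contraction.} Let $A=(v^\top\xi)\bI-\sum_j(T_j/N)(v^\top\bx_j)\Sigma_j$. Then $\|A\|\le A_0$ for a constant $A_0\ge2\varepsilon$. For a complex unit vector $h$, \eqref{eq:spec} shows that $h^*Ah=v^\top(\xi-m)$ for some $m\in\mathcal Z$. With $t=\varepsilon/A_0^2$, inequality \eqref{eq:accr} gives
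\[
\|(\bI-tA)h\|^2\le1-2t\varepsilon+t^2A_0^2=1-\varepsilon^2/A_0^2=:\varrho^2.
\]
Set $\alpha=1-tv^\top\xi$, $\omega=tv$ and $\nu=t^q\mu$. Then $L(\xi;\Sigma)=\bI-tA$, which proves (ii) and completes (i). In dimension one, (ii) says that $|\alpha+\omega^\top m|\le\varrho$ on $\mathcal Z$. Hence
\[
\{v^\top(\xi-m)\}^{-q}=t^q\sum_{k\ge0}w_k(\alpha+\omega^\top m)^k
\]
uniformly for $\xi\in\Xi$ and $m$ near $\mathcal Z$. Substituting in \eqref{eq:leray} proves (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Two lemmas are needed. The first bounds products of centered observations.

\begin{lemma}\label{lem:chaos}
Assume B2 and let $j\ge1$. For each tuple $\ba=(a_1,\dots,a_j)$ of distinct indices, let $B_0(\ba),\dots,B_j(\ba)$ be nonrandom complex matrices with $\prod_l\|B_l(\ba)\|\le1$. Let $W=N^{-j}\sum_{\ba}B_0D_{a_1}B_1\cdots D_{a_j}B_j$. Then
\begin{enumerate}[(a)]
\item $\E|\bg^\top W\bg|^2\le2j\,C_2^{2j}(p+2j)^{j-1}N^{-j}$;
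\item $\|W\|_{L^{2r}}\le p^{1/(2r)}\{C\sqrt{(p+jr)/N}\}^j$ for each integer $r\ge1$ with $p+jr\le N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apart from the factor $N^{-j}$, the term of $\ba$ in $\bg^\top W\bg$ is
\[
W_{\ba}=\tr(D_{a_1}B_1\cdots B_{j-1}D_{a_j}B_\star),\qquad B_\star=B_j\bg\bg^\top B_0 .
\]
Terms with different index sets are orthogonal. Fix $\ba$, and sum $\E W_{\ba}\overline{W_{\ba'}}$ over its reorderings $\ba'$. For each $D=D_a$ and $\Sigma=\Sigma_a$,
\[
\E D_{uv}D_{u'v'}=\Sigma_{uu'}\Sigma_{vv'}+\Sigma_{uv'}\Sigma_{vu'} .
\]
Call the row and column indices of a factor $D$ its two slots. The matrices $B_1,\dots,B_{j-1},B_\star$ join the $2j$ slots of $W_{\ba}$ in a perfect matching $\mathfrak m_0$. A choice of $\ba'$, and of one of the two covariance terms for each $D$, identifies the slots of $W_{\ba'}$ with those of $W_{\ba}$. The matrices in $W_{\ba'}$ then define a second matching $\mathfrak m$.

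The sum over coordinates factorizes over the $c(\mathfrak m)$ cycles of $\mathfrak m_0\cup\mathfrak m$. Each cycle gives the trace of a product of matrices $B$ and $\Sigma$, possibly transposed or conjugated. This trace is at most $p$ times the product of their norms. For the cycle through $B_\star$, which has rank at most one, the factor $p$ is absent. So the choice contributes at most $C_2^{2j}p^{c(\mathfrak m)-1}$ in modulus.

Each $\mathfrak m$ arises from at most $2j$ choices. Indeed, once the image of the first slot of $W_{\ba'}$ is known, all other images are recovered by alternately passing to the other slot of the same $D$ and following $\mathfrak m$. Finally, Wick's formula for $\mathbf g\sim\mathcal N(0,\bI_p)$ gives
\[
\sum_{\mathfrak m}p^{c(\mathfrak m)}=\E\|\mathbf g\|^{2j}=p(p+2)\cdots(p+2j-2).
\]
Summing over the at most $N^j$ tuples $\ba$ proves (a).

(b) Expand $\E\tr(WW^*)^r$ by Wick's formula. For each sequence of $2jr$ observation indices, one sums over the pairings of slots that join only slots of the same observation and never join the two slots of one factor $D$. Each pairing contributes at most $N^{-2jr}C_2^{2jr}p^{\#\text{cycles}}$ in modulus. If all $B$ and $\Sigma$ are identities, its contribution is exactly $N^{-2jr}p^{\#\text{cycles}}$. These numbers are nonnegative, so dropping the distinctness restrictions increases their sum. Thus
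\[
\E\|W\|^{2r}\le\E\tr(WW^*)^r\le C_2^{2jr}\,\E\tr(\bS_0-\bI)^{2jr}\le p\,C_2^{2jr}\,\E\|\bS_0-\bI\|^{2jr},
\]
where $\bS_0$ is the sample covariance matrix of $N$ standard normal vectors. For $s\ge1$, it is known that $\|\bS_0-\bI\|_{L^s}\le C\{\sqrt{(p+s)/N}+(p+s)/N\}$ \citep{kl}; see also (1.5) in the arXiv version of \citet{kol}. Taking $s=2jr$ proves (b).
\end{proof}

The second lemma handles the operation $\mathcal U$ for observations that are not identically distributed.

\begin{lemma}\label{lem:word}
Assume B2 and B3. For $l=1,\dots,k$, let $M_l=\alpha_l\bI+N^{-1}\sum_a\omega_{la}\by_a\by_a^\top$, with nonrandom complex coefficients, $|\omega_{la}|\le A$ and $\|\E M_l\|\le\varrho$. Put
\[
U=\mathcal U[M_1\cdots M_k],\qquad h(u)=\prod_l\Big(\alpha_l+N^{-1}\sum_a\omega_{la}u_a\Big),\qquad\bar\varrho=\frac{1+\varrho}2,\qquad r=\lceil\log N\rceil.
\]
There are $c,C$, depending on $(A,\varrho,C_2)$, such that the following hold if $p+k^2+kr\le cN$.
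\begin{enumerate}[(a)]
\item $\bg^\top U\bg=h(\lambda)+\sum_a\partial_ah(\lambda)(z_a^2-\lambda_a)+R_1+R_2$, where $R_2$ is orthogonal to each $z_a^2-\lambda_a$, and
\[
\|R_1\|_{L^2}\le Ck^5\bar\varrho^kN^{-3/2},\qquad\|R_2\|_{L^2}\le Ck^5\bar\varrho^k\sqrt p/N .
\]
\item $\|U-(\E M_1)\cdots(\E M_k)\|_{L^{2r}}\le Ck^5\bar\varrho^k\sqrt{(p+r)/N}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Substitute $\by_a\by_a^\top=\Sigma_a+D_a$ and write $U=\sum_JU_J$, where $J\subset\{1,\dots,k\}$ is the set of positions carrying a factor $D$. Let $j=|J|$, and let $\ba=(a_l)_{l\in J}$ be the distinct indices at these positions. The indices at positions carrying a factor $\Sigma$ avoid $\ba$ and are distinct. The indicator that they are distinct equals
\[
\det\big(\mathbf 1\{a_l=a_{l'}\}\big)_{l,l'}=\sum_\sigma\operatorname{sgn}(\sigma)\prod_l\mathbf 1\{a_l=a_{\sigma(l)}\}.
\]
Extend each permutation $\sigma$ to $J^c$ by fixing the positions that carry $\alpha_l\bI$, and collect terms with the same $\sigma$. This gives $U_J=\sum_\sigma\operatorname{sgn}(\sigma)U_{J,\sigma}$ over all permutations of $J^c$. Here $U_{J,\sigma}$ is a sum over $\ba$, and over one index $a\notin\ba$ for each nontrivial cycle of $\sigma$, of the ordered product whose $l$th factor is
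\[
\begin{cases}
N^{-1}\omega_{la_l}D_{a_l},&l\in J,\\
N^{-1}\omega_{la}\Sigma_a,&l\text{ in a nontrivial cycle with index }a,\\
\alpha_l\bI+N^{-1}\sum_{a\notin\ba}\omega_{la}\Sigma_a,&l\in J^c\text{ fixed by }\sigma.
\end{cases}
\]
A factor of the third kind has norm at most $\varrho'=\varrho+AC_2k/N$. If $\sigma$ moves $s$ positions, there are at most $N^{s/2}$ choices of its cycle indices, and there are at most $\binom{k-j}sk^s$ such $\sigma$. Let $\zeta=AC_2k/\sqrt N$. The norm bounds for the nonrandom factors, multiplied together and summed over $\sigma$ and its cycle indices, therefore total at most
\begin{equation}\label{eq:perm}
\sum_s\binom{k-j}s\zeta^s(\varrho')^{k-j-s}=(\varrho'+\zeta)^{k-j}.
\end{equation}
For fixed $\sigma$ and cycle indices, the sum over $\ba$ has the form in Lemma~\ref{lem:chaos}, with $B_0(\ba)=0$ when $\ba$ contains a cycle index. Hence, for $j\ge1$,
\begin{equation}\label{eq:UJ}
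\|\bg^\top U_J\bg\|_{L^2}\le CN^{-1/2}\eta_1^{j-1}(\varrho'+\zeta)^{k-j},\qquad
\|U_J\|_{L^{2r}}\le C\eta_2^j(\varrho'+\zeta)^{k-j},
\end{equation}
where $\eta_1=C\sqrt{(p+k)/N}$ and $\eta_2=C\sqrt{(p+kr)/N}\ge\eta_1$. We used $p^{1/(2r)}\le\sqrt e$. Choose $c$ so small that $\varrho'+\zeta+\eta_2\le\bar\varrho$.

A permutation other than the identity has $s\ge2$. These permutations contribute at most
\begin{equation}\label{eq:nonid}
k^2\zeta^2\bar\varrho^{\,k-j-2}\le Ck^4\bar\varrho^k/N\qquad(j=0,1)
\end{equation}
to \eqref{eq:perm}. For $J=\emptyset$, the identity permutation gives $\prod_l\E M_l$. By \eqref{eq:UJ}, $\sum_{J\ne\emptyset}\|U_J\|_{L^{2r}}\le Ck\eta_2\bar\varrho^{k-1}$. This proves (b).

For (a), B3 makes $\bg$ a left and right eigenvector of every nonrandom factor. By \eqref{eq:nonid}, $\bg^\top U_\emptyset\bg=h(\lambda)+O(k^4\bar\varrho^k/N)$. In the same way,
\[
\bg^\top U_{\{l\}}\bg=\frac1N\sum_a\omega_{la}(z_a^2-\lambda_a)\Big\{\prod_{l'\ne l}\bg^\top(\E M_{l'})\bg+O(k^4\bar\varrho^k/N)\Big\},
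\]
because omitting the index $a$ changes each factor of the third kind by $O(1/N)$. The $O(\cdot)$ terms are nonrandom. Summing over $l$ gives the linear term in (a) and a remainder $R_1$, whose bound follows from independence.

Let $R_2$ consist of the constant $\bg^\top U_\emptyset\bg-h(\lambda)$ and all terms with $j\ge2$. Each of the latter has two independent centered factors, so $R_2$ is orthogonal to every $z_a^2-\lambda_a$. By \eqref{eq:UJ} and $\binom kj\le k^2\binom{k-2}{j-2}$, the terms with $j\ge2$ have total $L^2$ norm at most $CN^{-1/2}k^2\eta_1\bar\varrho^{k-2}$. This proves (a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
\emph{Step 1: scalar arguments.} For $u\in\R^n$ near $\lambda$, let $m_u=\sum_j(T_j/N)\bx_ju_j$. By Lemma~\ref{lem:rep}(iii), the series \eqref{eq:Theta} with $K=\infty$ sums to $\Gamma_i(b(m_u);u)$. We have $b(m_\lambda)=\bb$, and \eqref{eq:Gamma} gives
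\[
\Gamma_i(\bb;\lambda)=f_i(\bb),\qquad\nabla_b\Gamma_i(\bb;\lambda)=\nabla f_i(\bb)-\bQ\bQ^{-1}\nabla f_i(\bb)=0.
\]
At $u=\lambda$, the $k$th term of the series is $O(w_k\varrho^k)$, and its derivative in $u_j$ is $O\{(k+1)w_k\varrho^kT_j/N\}$. By the choice of $K$,
\[
\Theta_i(\lambda)=f_i(\bb)+O(1/N),\qquad
\partial_j\Theta_i(\lambda)=\frac{T_j}N\left\{\frac{\nabla f_i(\bb)^\top\bQ^{-1}\bx_j}{\lambda_j}+O(1/N)\right\}.
\]
Since $f_i^2=\lambda_i-\delta$ and $2f_i\nabla f_i=\lambda_i\bx_i$ at $\bb$, the polynomial $P_i(u)=\delta+|\Theta_i(u)|^2$ satisfies
\begin{equation}\label{eq:Pi}
P_i(\lambda)=\lambda_i+O(1/N),\qquad
\partial_jP_i(\lambda)=\frac{T_j}N\left\{\frac{\lambda_i}{\lambda_j}\bx_i^\top\bQ^{-1}\bx_j+O(1/N)\right\}.
\end{equation}

\emph{Step 2: matrix arguments.} The polynomial $\Theta_i(\bS)\Theta_i(\bS)^*$ is a sum over $k,k'\le K$, with weights $w_kw_{k'}$, of integrals against $\nu\otimes\bar\nu$ of products of $k+k'+2$ affine factors. After the first and last factors are divided by a constant, these factors meet the conditions of Lemma~\ref{lem:word}. Its size condition holds for small $c_0$, because $K\le C\log N$ and $N\ge1/c_0$. Moreover,
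\[
\sum_{k,k'\ge0}w_kw_{k'}(k+k'+2)^5\bar\varrho^{k+k'}\le C.
\]
So the bounds of that lemma can be integrated and summed. The corresponding polynomials $h$ add up to $P_i-\delta$, evaluated at the subject averages of the $u_a$. The error in the derivatives in \eqref{eq:Pi} contributes a centered term of variance at most $C\sum_j(T_j/N^2)^2/T_j=C/N^3$. As $\|e_i\|_{L^2}\le CN^{-1/2}$ and $\E e_i=0$, we obtain
\begin{equation}\label{eq:unclipped}
\bg^\top\Sigma_i^\circ\bg=\lambda_i+e_i+r_i^\circ,\qquad\E(r_i^\circ)^2\le Cp/N^2,\qquad|\E e_ir_i^\circ|\le C/N^2.
\end{equation}

\emph{Step 3: truncation.} The matrix $\delta\bI+\re\{\Theta_i(\Sigma)\Theta_i(\Sigma)^*\}$ has its eigenvalues in $[\delta,\Delta-\delta]$. By Lemma~\ref{lem:word}(b), its distance from $\Sigma_i^\circ$ in $L^{2r}$ is at most $C\sqrt{(p+r)/N}$, which is at most $e^{-5}\delta/2$ for small $c_0$. Markov's inequality gives $\mathbb P(\hat\Sigma_i\ne\Sigma_i^\circ)\le e^{-10r}\le N^{-10}$.

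Let $r_i=\bg^\top\hat\Sigma_i\bg-\lambda_i-e_i$. Always $|r_i|\le C+|e_i|$, and $\|e_i\|_{L^4}\le C$. Hence $\E r_i^2\le\E(r_i^\circ)^2+CN^{-5}\le Cp/N^2$. By H\"older's inequality,
\[
|\E e_i(r_i-r_i^\circ)|\le\|e_i\|_{L^4}\,N^{-5/2}\,\|r_i-r_i^\circ\|_{L^2}\le CN^{-5/2}.
\]
Expanding $\E(e_i+r_i)^2$ and using \eqref{eq:unclipped} proves \eqref{eq:main1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The argument is the integration by parts behind the van Trees inequality \citep{gill}, with the remainder retained. Let $\E_\pi$ denote expectation when $\bb$ has density $\pi$, and let $p_{\bb}$ be the density of the data. Put $t_i=\bg^\top\tilde\Sigma_i\bg$. We may assume $\E_\pi t_i^2<\infty$ for all $i$, since otherwise the left side of \eqref{eq:main2} is infinite.

Let $v_i(\bb)=2\lambda_i\bQ^{-1}\bx_i/N$. The score is $\nabla\log p_{\bb}=\frac12\sum_a\bx_a(z_a^2/\lambda_a-1)$. So $e_i=v_i^\top\nabla\log p_{\bb}$ and $v_i^\top\nabla\lambda_i=\E e_i^2$. Put $\zeta_i=\operatorname{div}(\pi v_i)/\pi$, so that $\E_\pi\zeta_i^2\le C(1+I_\pi)/N^2$. Integrating by parts in $\bb$ with the data fixed gives
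\[
\E_\pi(t_i-\lambda_i)e_i=\E_\pi e_i^2-\E_\pi(t_i-\lambda_i)\zeta_i .
\]
Let $d_i=t_i-\lambda_i-e_i$. Since $\E_\pi e_i\zeta_i=0$, this identity reads $\E_\pi d_ie_i=-\E_\pi d_i\zeta_i$. Therefore
\begin{equation}\label{eq:vt}
\E_\pi(t_i-\lambda_i)^2=\E_\pi e_i^2+\E_\pi d_i^2-2\E_\pi d_i\zeta_i\ge\E_\pi e_i^2+\tfrac12\E_\pi d_i^2-\frac{C(1+I_\pi)}{N^2}.
\end{equation}
Now $d_i=\bg^\top(\tilde\Sigma_i-\hat\Sigma_i)\bg+r_i$, so $d_i^2\ge\frac12\{\bg^\top(\tilde\Sigma_i-\hat\Sigma_i)\bg\}^2-r_i^2$. Average over $i$ and apply \eqref{eq:main1}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nec}}

Both remaining lower bounds rest on the fact that $\bg^\top\tilde\Sigma_i\bg$ is only quadratic in $\bg$. This limits how nonlinear its mean can be in $\lambda$. The next lemma is a variance bound in the style of \citet{bhat}. The Hermite expansion in its proof is standard for spiked Wishart models \citep{bkw}, and is combined here with a projection onto quadratic forms.

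Let $\bg$ be uniform on the unit sphere. Given $\bg$, let $\Sigma_a=\bI+\theta_a\bg\bg^\top$, with $\theta\in(-1,1)^N$. Write $\E_\theta$ for the joint expectation over $\bg$ and the data $Y$, and put
\[
\Pi_j=\prod_{l=1}^{j-1}\frac{N+2l}{p+2l}.
\]

\begin{lemma}\label{lem:mean}
Let $F=\bg^\top A(Y)\bg$, where $A$ is a measurable real matrix function and $\sigma^2=\E_0F^2<\infty$. Then $\E_\theta F=\sum_{j\ge0}g_j(\theta)$, where $g_j$ is a homogeneous polynomial of degree $j$. There are $s_j\ge0$ with $\sum_js_j^2\le\sigma^2$, $|g_0|=s_0$ and $2\|\nabla g_1\|^2=s_1^2$, such that for $j\ge1$ and all $\theta\in\CC^N$,
\begin{equation}\label{eq:gj}
|g_j(\theta)|\le s_j(jN\Pi_j)^{1/2}\|\theta\|_\infty^j,\qquad\|\nabla g_j(-\mathbf 1)\|\le s_j(j^3\Pi_j)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathrm h_k$ be the Hermite polynomials, orthonormal for $\mathcal N(0,1)$. For a multi-index $\bk=(k_1,\dots,k_N)$, put
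\[
\Phi_{\bk}=\prod_a\mathrm h_{2k_a}(\bg^\top\by_a),\qquad\upsilon_{\bk}=\prod_a\binom{2k_a}{k_a}^{1/2}2^{-k_a}.
\]
The likelihood ratio of $\theta$ to $0$ has the $L^2$ expansion $\sum_{\bk}\upsilon_{\bk}\theta^{\bk}\Phi_{\bk}$. Thus $g_j(\theta)=\sum_{|\bk|=j}F_{\bk}\upsilon_{\bk}\theta^{\bk}$, where $F_{\bk}=\E_0F\Phi_{\bk}$.

Under $\E_0$, $Y$ and $\bg$ are independent. Let $\bg'$ be an independent copy of $\bg$, and let $t=\bg^\top\bg'$. For each matrix $A$,
\[
\E_{\bg'}(t^2\,\bg'^\top A\bg')=\frac{\tr A+2\bg^\top A\bg}{p(p+2)}.
\]
So $\kappa(t)=\frac p2\{(p+2)t^2-1\}$ is the reproducing kernel of the quadratic forms on the sphere. Let $\mathsf P$ be the corresponding orthogonal projection, acting on $\bg$ for fixed $Y$. Then $\mathsf PF=F$. We also have
\[
\E_Y\Phi_{\bk}(Y,\bg)\Phi_{\bk'}(Y,\bg')=\mathbf 1\{\bk=\bk'\}\,t^{2|\bk|}.
\]
Hence the $\mathsf P\Phi_{\bk}$ are orthogonal, with squared norms $\kappa_{|\bk|}$, where $\kappa_j=\E\kappa(t)t^{2j}$. Since $\E t^{2j}=\prod_{l=0}^{j-1}(2l+1)/(p+2l)$, we get $\kappa_0=\kappa_1=1$ and
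\[
0<\kappa_j=\frac p2\left\{\frac{(p+2)(2j+1)}{p+2j}-1\right\}\E t^{2j}\le jp\,\E t^{2j},\qquad j\ge1.
\]
Put $s_j^2=\sum_{|\bk|=j}F_{\bk}^2/\kappa_j$. As $F_{\bk}=\E_0(F\,\mathsf P\Phi_{\bk})$, Bessel's inequality gives $\sum_js_j^2\le\sigma^2$. The claims on $g_0$ and $\nabla g_1$ follow directly.

The sum $W_j=\sum_{|\bk|=j}\upsilon_{\bk}^2$ is the coefficient of $x^j$ in $(1-x)^{-N/2}$, namely $\prod_{l=0}^{j-1}(N+2l)/(2l+2)$. So $\kappa_jW_j\le jN\Pi_j$, and the Cauchy--Schwarz inequality gives the first bound in \eqref{eq:gj}. For $v\in\R^N$, the same inequality and symmetry among the indices give
\[
|v^\top\nabla g_j(-\mathbf 1)|^2\le s_j^2\kappa_j\sum_{|\bk|=j}\upsilon_{\bk}^2(\bk^\top v)^2\le s_j^2\kappa_j\,j\sum_av_a^2\sum_{|\bk|=j}\upsilon_{\bk}^2k_a=s_j^2\kappa_j\frac{j^2W_j}N\|v\|^2 .
\]
This is the second bound.
\end{proof}

Given an estimator $\tilde\Sigma$ with $R^*=\sup_{\mathcal P}R(\tilde\Sigma)<\infty$, apply the lemma to $A=\tilde\Sigma_i-\bI$ for each $i$, obtaining $\sigma_i$, $s_{ij}$ and $g_{ij}$. Vectors in $\CC^n$ are used as arguments by repeating their entries within subjects, and functions of vectors are taken entrywise. Write $\mathbf g_j=(g_{ij})_{i\le n}$, $\mathbf g=\sum_j\mathbf g_j$ and $\|u\|_n^2=n^{-1}\sum_i|u_i|^2$. Averaging the risk over $\bg$ and using Jensen's inequality gives
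\begin{equation}\label{eq:bias}
\frac1n\sum_i\sigma_i^2\le R^*,\qquad\|\mathbf g(\theta)-\theta\|_n^2\le R^*,
\end{equation}
whenever $\theta_i=\exp(\bx_i^\top\bb)-1$ with $\bb\in\mathcal B$ and $\|\theta\|_\infty<1$.

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
The upper bound follows from \eqref{eq:main1}. The set $\mathcal B$ contains a ball of constant radius, so \eqref{eq:vt} with a fixed $\pi$ gives $\mathcal M\ge1-C/N$. Note that \eqref{eq:vt} holds for every $p$.

For \eqref{eq:nec}, consider an estimator with $M=\sup_{\mathcal P}R/V$. Since $\chi\le C_1^2$, we may assume $M\le2$, and then $R^*\le C/N$. The risk at $\bb=0$ gives
\begin{equation}\label{eq:null}
M\,V(0)\ge\frac1n\sum_i(s_{i1}^2+s_{i2}^2).
\end{equation}

\emph{Step 1: two derivatives of the bias.} Fix a unit vector $b\in\R^q$, let $u_i=\bx_i^\top b$, and set
\[
\varphi(x)=\mathbf g(e^{xu}-\mathbf 1)-(e^{xu}-\mathbf 1).
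\]
We have $\Pi_j\le\tau^{1-j}$. By \eqref{eq:gj}, $\varphi$ is holomorphic with $\|\varphi\|_n\le C$ for $|x|\le x_0=c\sqrt\tau$. By \eqref{eq:bias}, $\|\varphi\|_n\le CN^{-1/2}$ for real $x$ in this disc. For $|x|\le x_0/2$, Cauchy's estimate bounds the remainder after the quadratic Taylor term by $C|x/x_0|^3$. Evaluating at $x=0$ and $x=\pm x_0N^{-1/6}/2$ therefore bounds the first two derivatives at zero:
\begin{equation}\label{eq:der}
\|\mathbf g_1(u)-u\|_n\le\varepsilon_N,\qquad\|\mathbf g_1(u^2)+2\mathbf g_2(u)-u^2\|_n\le\varepsilon_N,\qquad\varepsilon_N=C_\tau N^{-1/6}.
\end{equation}

\emph{Step 2: the variance.} Let $\langle v,v'\rangle_N=N^{-1}\sum_av_av_a'$, with norm $\|\cdot\|_N$. Write $g_{i1}(\theta)=\langle h_i,\theta\rangle_N$, so that $Ns_{i1}^2=2\|h_i\|_N^2$. Decompose $h_i=h_i^0+h_i^1+h_i^\perp$. Here $h_{ia}^0=\bx_i^\top\bQ^{-1}\bx_a$, the vector $h_i^1$ is in the span of the $q$ covariates, and $h_i^\perp$ is orthogonal to that span. Since $\langle h_i^0,u\rangle_N=u_i$, the first bound in \eqref{eq:der}, applied to the $q$ coordinate vectors $b$, gives $n^{-1}\sum_i\|h_i^1\|_N^2\le C\varepsilon_N^2$.

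Put $E_1^2=n^{-1}\sum_i\|h_i^\perp\|_N^2$ and $E_2^2=(N/n)\sum_is_{i2}^2$. As $2n^{-1}\sum_i\|h_i^0\|_N^2=NV(0)$, inequality \eqref{eq:null} yields
\begin{equation}\label{eq:excess}
(M-1)NV(0)\ge2E_1^2+E_2^2-C\varepsilon_N.
\end{equation}
Now take $b$ attaining the maximum in the definition of $\chi$. We have $\langle h_i^0,u^2\rangle_N=\bx_i^\top b'$ for a vector $b'$ that does not depend on $i$. By \eqref{eq:gj}, $\|\mathbf g_2(u)\|_n\le CE_2/\sqrt\tau$. The second bound in \eqref{eq:der} thus gives
\[
\chi\le C(E_1+E_2/\sqrt\tau+\varepsilon_N).
\]
So $E_1^2+E_2^2\ge c\tau\chi^2-C\varepsilon_N^2$, and \eqref{eq:excess} proves \eqref{eq:nec}. If $p/N\not\to0$, apply \eqref{eq:nec} along a subsequence with a fixed $\tau$ to obtain the last assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:high}}

\begin{proof}[Proof of part (i)]
The variance part of $R(\check\Sigma)$ is
\[
\frac1n\sum_{i,j}H_{ij}^2\frac{2\lambda_j^2}{T_j}\le\frac{2C_2^2\operatorname{rank}(H)}{nT_{\min}},\qquad\operatorname{rank}(H)\le\min\left\{n,\binom{\ell_N+d}d\right\}.
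\]
The bias $\|H\lambda-\lambda\|_n$ is at most the error of the Taylor polynomial of $\exp(\bx_i^\top\bb)$ of degree $\ell_N$. That error is at most $C_2(\log C_2)^{\ell_N+1}/(\ell_N+1)!$. Since $\log(\ell_N!)=(1+o(1))\log N$, it is at most $CN^{-1/2}$. Finally, $N\ge nT_{\min}$.
\end{proof}

Part (ii) uses two classical facts. The first is the two-constants theorem \citep[Section 4.3]{ransford}. Let a bounded plane domain contain a nondegenerate closed segment and a compact set. There is $\vartheta>0$, depending only on these three sets, such that a holomorphic function bounded by $A$ on the domain and by $a\le A$ on the segment is bounded by $a^\vartheta A^{1-\vartheta}$ on the compact set. Taking inner products extends this to vector-valued functions. The second is Markov's polynomial inequality: on an interval of length $s$, a polynomial $P$ of degree at most $\ell$ satisfies $\sup|P'|\le(2\ell^2/s)\sup|P|$.

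\begin{proof}[Proof of part (ii)]
The upper bound follows from part (i). For the lower bound, we may assume $R^*\le(\log N)^d/N$, and we take $N$ large throughout. The idea is to continue the mean function analytically to $\lambda=0$, which is possible because $p>N$. Its derivative there is a single linear map that must nearly reproduce all exponentials.

\emph{Step 1: truncation.} Let $J=\lceil2\log_2N\rceil$ and $\mathbf G=\sum_{j\le J}\mathbf g_j$. We have $\Pi_j\le1$ and $\sum_{j>J}\sqrt{jN}\,2^{-j}\le1$. So \eqref{eq:gj} and \eqref{eq:bias} give
\begin{equation}\label{eq:Gbias}
\|\mathbf G(\theta)-\theta\|_n\le2\sqrt{R^*}
\end{equation}
for all $\theta$ as in \eqref{eq:bias} with $\|\theta\|_\infty\le1/2$.

For $j\le J$ we have $\Pi_j\le(1+\epsilon/2)^{1-j}$. Choose $\eta>0$ with $(1+2\eta)^2<1+\epsilon/2$. Let $\mathbf D$ be the $n\times n$ Jacobian of $\mathbf G$ at $-\mathbf 1$. Summing the bounds \eqref{eq:gj} gives
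\begin{equation}\label{eq:Gbound}
\sup_{\|\theta\|_\infty\le1+2\eta}\|\mathbf G(\theta)\|_n\le C\sqrt{NR^*},\qquad
\|\mathbf D\|_F^2\le CT_{\max}\sum_i\sigma_i^2\le CNR^*,
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm. The factor $T_{\max}$ appears because repeating the entries of a vector multiplies its squared norm by at most $T_{\max}$.

\emph{Step 2: exponentials.} Let $\mu(b)=(\exp(\tilde\bx_i^\top b))_{i\le n}$. Choose a constant $b_0>0$ so small that \eqref{eq:Gbias} applies to $\bb=(\log x,b^\top)^\top$ for all real $b$ with $\|b\|\le b_0$ and all $x\in[1-b_0,1]$. For such $b$, the entries of $\mu(b)$ lie in $[1/2,3/2]$. Consider
\[
\varphi(x)=\mathbf G(x\mu(b)-\mathbf 1)-(x\mu(b)-\mathbf 1).
\]
On the complex $\eta$-neighborhood of $[0,1]$, we have $\|x\mu(b)-\mathbf 1\|_\infty\le1+2\eta$, and so $\|\varphi\|_n\le C(\log N)^{d/2}$. On $[1-b_0,1]$, we have $\|\varphi\|_n\le2(\log N)^{d/2}N^{-1/2}$. The two-constants theorem on the disc $|x|\le\eta/2$, followed by Cauchy's estimate, gives a constant $c_1>0$ with
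\[
\|(\mathbf D-\bI)\mu(b)\|_n=\|\varphi'(0)\|_n\le N^{-c_1},\qquad\|b\|\le b_0.
\]

\emph{Step 3: monomials.} For a real unit vector $v$, the entire function $x\mapsto(\mathbf D-\bI)\mu(xv)$ is bounded by $C(\log N)^{d/2}$ on $|x|\le2$, by \eqref{eq:Gbound}. By Step 2 and the two-constants theorem, it is bounded by $N^{-c_2}$ on $|x|\le1$, for some $c_2>0$. Identify a polynomial in $\tilde\bx$ with its vector of values on the design. Cauchy's estimate gives $\|(\mathbf D-\bI)(\tilde\bx^\top v)^k\|_n\le k!\,N^{-c_2}$. For independent random signs $\varsigma_l$,
\[
k!\,t_1\cdots t_k=\E\Big\{\varsigma_1\cdots\varsigma_k\Big(\sum_l\varsigma_lt_l\Big)^k\Big\}.
\]
Hence every monomial $P$ of degree at most $\ell$, where $\ell\ge1$, satisfies
\begin{equation}\label{eq:mono}
\|(\mathbf D-\bI)P\|_n\le\ell^\ell N^{-c_2}.
\end{equation}

\emph{Step 4: counting dimensions.} Let $\ell=\lfloor c_3\log N/\log\log N\rfloor$ with $c_3=c_2/6$. Let $P$ have degree at most $\ell$, and let $P_{\max}$ be its maximum modulus on the cube in B4. Iterating Markov's inequality bounds its derivatives of order $k$ on the cube by $(2C_3\ell^2)^kP_{\max}$. The cube contains design points, so it lies within distance $C$ of the origin. Taylor expansion about one of its points shows that the coefficients of $P$ have absolute sum at most $(C\ell)^{2\ell}P_{\max}$.

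On each subcube, $P$ varies by at most $(2d\ell^2/k_N)P_{\max}\le P_{\max}/2$. Applying B4 to a subcube containing a maximizer gives $P_{\max}\le2(C_3k_N^d)^{1/2}\|P\|_n$. Thus these polynomials form a subspace of $\R^n$ of dimension $\binom{\ell+d}d$. On this subspace, \eqref{eq:mono} gives
\[
\|(\mathbf D-\bI)P\|_n\le(C\ell)^{3\ell}(\log N)^dN^{-c_2}\|P\|_n\le\tfrac12\|P\|_n,
\]
because $(C\ell)^{3\ell}=N^{3c_3+o(1)}$. Summing $\|\mathbf DP\|^2\ge\|P\|^2/4$ over an orthonormal basis yields $\|\mathbf D\|_F^2\ge\frac14\binom{\ell+d}d$. By \eqref{eq:Gbound}, $R^*\ge c\,\ell^d/N$.
\end{proof}

\end{document}
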